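# Beyond modified Poisson likelihoods: guaranteed coverage and many-bin optimality for limited Monte Carlo data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the expectations of a counting experiment come from a finite weighted Monte Carlo sample, the Poisson likelihood is usually modified bin by bin. We ask whether any such modification gives correct inference, and what precision is attainable. We assume independent bins, Poisson-sized simulations, and smooth weights bounded above and away from zero.

We first find all per-bin scores that are unbiased for every weight distribution: they are leave-one-out sums. We then prove an impossibility theorem. Suppose a scalar parameter does not move all weights strictly in the same direction, as for a signal strength over a background. Then every nonconstant smooth bin-wise likelihood with an at most exponentially growing score has true templates for which its many-bin Wilks coverage is arbitrarily close to zero.

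Next we construct intervals, with nuisance parameters allowed, that never undercover at any simulated livetime. For many bins following an unknown population that identifies the parameters, their length is governed by an information matrix that we characterize. No valid interval has a smaller limiting length when the population satisfies a completeness condition, which holds for a dense set of populations. Finally, for finitely many event types and independently drawn bins, a pooled likelihood restores Wilks' theorem with arbitrarily small loss of information.

## 1 Introduction

Particle and astroparticle experiments compare binned counts with predictions from Monte Carlo (MC) simulation. A simulated event with true properties $x$ receives a weight $w(x;\theta)$, and the parameters $\theta$ are fitted with

$$L(\theta)=\prod_{b=1}^B\frac{e^{-\hat\lambda_b}\hat\lambda_b^{\,k_b}}{k_b!},\qquad \hat\lambda_b=\sum_{x\text{ in bin }b}w(x;\theta). \tag{1}$$

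This treats the sum of weights as exact. Since Barlow and Beeston [2], the standard remedy has been to replace each factor in (1) by another function of the count and the weights in that bin.

Glüsenkamp [1] interpreted these replacements as approximations to the compound Poisson distribution (CPD) of the sum of weights. In his toy experiments, inference was free of bias at every simulated livetime when the true CPD moments were supplied. Once the moments had to be taken from the simulation, none of the tested formulas achieved this. Two questions remain. Does a correct formula exist? If it does not, can correct inference be obtained in another way, and how precise can it be?

We answer both under the assumptions of section 2.1. No smooth bin-wise formula is correct for all templates, even in a signal-plus-background fit (Theorem 3). Correct inference is nevertheless possible at every livetime without knowing any CPD moment (Theorem 6). For many bins from a complete population, the resulting interval has the smallest possible limiting length, including the constant (Theorem 5).

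Section 2 sets up the model and reviews earlier approaches. Section 3 determines all unbiased scores, and section 4 gives the impossibility theorem. Section 5 identifies the available information. Section 6 presents two constructions that use it. The longer derivations are in the appendices.

## 2 Previous approaches for limited Monte Carlo

### 2.1 The statistical model of weighted simulation

Let $\mathcal X$ be a standard Borel space of event types. A type may consist of a dataset label and generator-level quantities. Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Throughout, the known weight function is measurable in $x$ and twice continuously differentiable in $\theta$, with

$$0<w_{\min}\le w\le W,\qquad |\dot w|\le W,\qquad \|\ddot w\|\le W,\qquad W\ge1 .$$

Dots denote derivatives in $\theta$.

The MC events in a bin form a Poisson process $X$ on $\mathcal X$. Its intensity $\nu$, the true template, is an unknown nonzero finite measure of total mass $|\nu|$. The sum of weights then has a CPD [5]. Independently of $X$, the data count is

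$$K\sim\mathrm{Poisson}(\lambda),\qquad \lambda=\lambda(\theta,\nu)=\int w(x;\theta)\,\nu(dx).$$

We write $Y=(K,X)$ for the bin content and $|Y|=K+|X|$ for its number of events. The bins $Y_1,\dots,Y_B$ are independent, with arbitrary intensities $\nu_1,\dots,\nu_B$. Multiplying the simulated livetime by $t$ replaces $(\nu,w)$ by $(t\nu,w/t)$, so the model includes every livetime.

We use the Mecke identities [19, Ch. 4]

$$\mathbb E[K\,F(K-1,X)]=\lambda\,\mathbb E F(Y),\qquad \mathbb E\sum_{x\in X}f(x)F(K,X-x)=\int f\,d\nu\;\mathbb E F(Y), \tag{2}$$

where $X-x$ is $X$ with one event removed.

### 2.2 Frequentist approaches

Barlow and Beeston (1993) [2] maximize over one unknown rate per dataset and bin. Chirkin (2013) [3] uses one rate per event, and Dembinski and Abdelmotteleb (2022) [4] give a fast approximation. Alexe et al. (2024) [9] show, through toy studies and a high-statistics analysis, that profile-likelihood intervals can undercover even with many events per bin.

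### 2.3 Probabilistic approaches

Glüsenkamp (2018) [6] integrates the Poisson mean against a convolution of gamma densities, one per event. Argüelles et al. (2019) [7] use a single gamma density, and [1] adds three generalizations. Argüelles et al. (2026) [8] identify a bias caused by the marginalization and remove it at leading order.

### 2.4 Exact approaches

**Wang/Liu (2026).** For channels with one main count and two calibration counts, Wang and Liu [10] find an unobserved sufficient statistic and use it to obtain limits that never undercover. This is the closest earlier work. Their statistic is a linear residual with channel weights chosen in advance, although the best weights depend on the unknown rates. With many channels, their limit is longer than the Wald limit of that residual by a design factor. They also observe numerically that the profile-likelihood estimator can be inconsistent.

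**Gaffke (2005), Vlassis/Thomas (2026).** We use the following inequality, conjectured in [11] and proved in [12]; see also [13, Theorem 2.1]. Let $E_0,\dots,E_n$ be independent unit exponential variables, and put

$$p(\xi)=\Pr\Big\{\sum_{i=1}^n(\xi_i-1)E_i\le E_0\Big\},\qquad \xi\in[0,\infty)^n. \tag{3}$$

If $\Xi_1,\dots,\Xi_n$ are independent and nonnegative with means at most one, then $\Pr\{p(\Xi)\le a\}\le a$ for every $a\in[0,1]$.

### 2.5 Summary

Each bin brings its own unknown $\nu_b$, so this is a Neyman–Scott problem [14]. To assess precision we follow Kiefer and Wolfowitz [15] and regard the $\nu_b$ as a population. The classical solution conditions on a sufficient statistic for the nuisance parameter [16], but here that statistic is not observed. We use instead the general method of projecting onto unbiased scores [17, Ch. 25], [18]. The task is to determine these scores and to turn the best one into an interval with finite-sample coverage.

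## 3 All bias-free scores

For a function $h$ of the bin content, define the *leave-one-out score*

$$S_\theta h(k,X)=k\,h(k-1,X)-\sum_{x\in X}w(x;\theta)\,h(k,X-x), \tag{4}$$

where the first term is zero for $k=0$. Each event is multiplied by a factor computed from the other events in its bin, much as in jackknife instrumental variables [20]. The choice $h=1$ gives the residual $k-\sum w$. For bounded $h$, eq. (2) gives

$$\mathbb E_{\theta',\nu}\,S_\theta h=[\lambda(\theta',\nu)-\lambda(\theta,\nu)]\;\mathbb E_{\theta',\nu}\,h . \tag{5}$$

Thus (4) has mean zero at the true parameter, however few events were simulated.

To show that there are no other such scores, we use the latent statistic of [10], extended to general event types. Fix $\theta$ and let $Z$ be a Poisson process of intensity $(1+w)\nu$. Independently turn each point into a data event with probability $w/(1+w)$, and forget the types of the data events. By Poisson thinning the result has the law of $Y$, and $|Y|=|Z|$. Moreover

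$$\mathbb E[\psi(Y)\mid Z]=\frac{R\psi(Z)}{\prod_{x\in Z}(1+w(x))},\qquad R\psi(Z)=\sum_{A\subset Z}\psi(|A|,Z\setminus A)\prod_{x\in A}w(x). \tag{6}$$

Events of equal type are distinguished in the sum. The right side does not involve $\nu$.

We also use an elementary fact.

**(PS)** A power series that converges absolutely to zero on a subset of $(0,\infty)^m$ of positive Lebesgue measure has only zero coefficients.

Indeed, the series is analytic on the box between the origin and a density point of that subset, and it vanishes on a part of this box of positive measure.

**Theorem 1.** Fix $\theta$, and let $\psi(Y)$ be integrable for every $\nu$. The following are equivalent.

(a) $\mathbb E_{\theta,\nu}\psi=0$ for every $\nu$.

(b) $R\psi=0$.

(c) $\psi=S_\theta h$ for a measurable $h$.

If such a $\psi$ is bounded and vanishes for $|Y|>n$, then $h$ can be taken bounded and zero for $|Y|\ge n$.

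The equivalence of (a) and (b) is the argument of [10, Theorem 1]. The explicit solution (c) is what we need below.

*Proof.* Eq. (6) shows that (b) implies (a). Conversely, take $\nu$ with masses $c_x$ on a finite set. Then

$$e^{\lambda+|\nu|}\,\mathbb E\psi=\sum_Z R\psi(Z)\prod_x \frac{c_x^{Z_x}}{Z_x!},$$

where $Z_x$ counts the events of type $x$. So (a) implies (b) by (PS).

Next, $R(S_\theta h)(Z)$ equals

$$\sum_{A\subset Z}\Big[|A|\,h(|A|-1,Z\setminus A)-\sum_{y\in Z\setminus A}w(y)\,h(|A|,(Z\setminus A)-y)\Big]\prod_{x\in A}w(x).$$

Indexing the second part by $A\cup\{y\}$ turns it into the first. Hence (c) implies (b).

Finally assume (b), and define $h$ by induction on $|X|$:

$$h(k,X)=\frac1{k+1}\Big[\psi(k+1,X)+\sum_{x\in X}w(x)\,h(k+1,X-x)\Big].$$

Then $\delta=\psi-S_\theta h$ vanishes whenever $k\ge1$. Therefore $\delta(0,Z)=R\delta(Z)=0$, which proves (c). The values of $h$ on contents of size $m-1$ involve only the values of $\psi$ on contents of size $m$, through at most $m$ steps. This gives the last statement. ∎

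Condition (b) can be checked on a single event, and the standard formulas already fail there.

**Corollary 2.** Let $d=1$ and let $\mathcal X$ be finite. At $\theta_0$, suppose one type has $\dot w=0$ and another has $\dot w\ne0$. Let $g(Y;\theta)$ be differentiable at $\theta_0$, with $g(0,\{x\};\theta)=F(w(x;\theta))+\text{const}$ and $F'$ nowhere zero. Then the score $\psi=\dot g(\cdot\,;\theta_0)$ has mean zero only for a Lebesgue-null set of $\nu$.

*Proof.* Otherwise (PS) gives $0=R\psi(\{x\})=F'(w(x))\,\dot w(x)+w(x)\,\psi(1,\emptyset)$ for every $x$. The first type forces $\psi(1,\emptyset)=0$, and the second gives a contradiction. ∎

Eq. (1) has $F=-w$, and the likelihood of [7] has $F=-2\log(1+w)$. The basic forms of [2, 3, 6, 8] and of generalization (2) in [1] all have $F=-\log(1+w)$. The conclusion holds whatever is assigned to bins that contain no MC event.

## 4 No bin-wise likelihood has correct coverage

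Bias alone can be removed bin by bin. For example, $g=-\frac12[(k-\sum w)^2-\sum w^2]$ has score $S_\theta h$ with $h=\sum\dot w$. Coverage cannot be repaired in this way.

Let $d=1$ and let $U\subset\Theta$ be an open interval. A *bin-wise likelihood* is a sum $\ell(\theta)=\sum_b g(Y_b;\theta)$ in which the fixed real function $g$ satisfies three conditions:

- it is continuously differentiable in $\theta\in U$;
- $|\dot g(Y;\theta)|\le C^{1+|Y|}$ for some $C$;
- $\dot g$ is not identically zero.

No normalization or probabilistic meaning is required. The function may use dataset labels, priors, and pseudo-events with prescribed weights. Rules that pool information across bins, such as the mean adjustment of [1], lie outside this class.

**Theorem 3.** Suppose that for each $\theta\in U$ there are types $x,x'$ with $\dot w(x;\theta)\neq0$ and $\dot w(x;\theta)\,\dot w(x';\theta)\le0$. Take any bin-wise likelihood and any $q,N,\varepsilon>0$. Then there are $\theta_0\in U$ and a finitely supported $\nu$, with $|\nu|\ge N$ and $\dot\lambda(\theta_0,\nu)\ne0$, such that for $\nu_1=\dots=\nu_B=\nu$

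$$\limsup_{B\to\infty}\ \Pr\nolimits_{\theta_0}\Big\{2\Big[\sup_U\ell-\ell(\theta_0)\Big]\le q\Big\}\le\varepsilon .$$

The proof is in appendix A. The hypothesis covers a signal strength over a background, and any shape parameter that raises some weights while lowering others. Neither a larger threshold $q$ nor a lower bound $N$ on the expected MC count per bin restores coverage.

The mechanism is as follows. If the score is unbiased, the expected curvature of $\ell$ is proportional to the true sensitivity $\dot\lambda$. The variance of the score also contains the sensitivity that the MC sample shows by chance. The ratio of curvature to variance can therefore be made arbitrarily small.

The theorem does not prevent a formula from being accurate in a particular analysis. Some hypothesis on the weights is also necessary: for a single dataset with $w=\theta$, the binomial law of $K$ given $|Y|$ is a true likelihood.

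## 5 The information in limited Monte Carlo data

Let $\Pi$ be a distribution of intensities, called a *population*, with $\mathbb E_\Pi|\nu|^2<\infty$. In this section $\mathbb E$ refers to $\nu\sim\Pi$ and the true parameter $\theta_0$. We assume what would be needed with unlimited simulation:

**(I)** The point $\theta_0$ is interior, and $I_{\rm P}=\mathbb E[\dot\lambda\dot\lambda^\top/\lambda]$ is nonsingular. For each $\theta\ne\theta_0$, we have $\lambda(\theta,\nu)\ne\lambda(\theta_0,\nu)$ with positive probability.

Let $\mathcal H$ be the space of measurable $h$ with $\|h\|=\sup_Y(1+|Y|)|h(Y)|<\infty$. Put

$$D_\theta h=-\nabla_\theta S_\theta h=\sum_{x\in X}\dot w(x;\theta)\,h(k,X-x).$$

The score $S_\theta h$ and its first two $\theta$-derivatives are bounded by $W\|h\|$. We omit the subscript when $\theta=\theta_0$. Define the matrix $I=I(\Pi)$ by

$$u^\top I u=\sup_{h\in\mathcal H}\ \mathbb E\big[\,2\,u^\top Dh-(Sh)^2\,\big],\qquad u\in\mathbb R^d. \tag{7}$$

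Appendix B shows that the right side is a quadratic form. The expression in brackets does not contain $\nu$, so the best $h$ can be learned from the bins.

For comparison, put $v=\lambda+\int w^2d\nu$ and $I_{\rm CR}=\mathbb E[\dot\lambda\dot\lambda^\top/v]$. This is the Cramér–Rao information obtained by treating each $\nu_b$ as an ordinary nuisance parameter.

**Proposition 4.** Under (I):

(a) $0<I\le I_{\rm CR}\le I_{\rm P}$.

(b) $u^\top Iu=u^\top I_{\rm CR}u$ if and only if $u^\top\dot\lambda/v$ is $\Pi$-almost surely constant.

(c) $I\to I_{\rm P}$ as the simulated livetime tends to infinity.

So the information is positive at every livetime. It is strictly below the Cramér–Rao value unless the bins are alike in the sense of (b).

Call $\Pi$ *complete* if a square-integrable $a(Z)$ with $\mathbb E[a(Z)\mid\nu]=0$ almost surely must itself vanish almost surely. Let $\theta_1$ be the parameter of interest. For $0<\alpha<1$ write

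$$\sigma_*^2=(I^{-1})_{11},\qquad z_\alpha=\Phi^{-1}(1-\alpha/2).$$

**Theorem 5.** Assume (I).

(a) Let $\Pi$ be complete. Let $\mathcal C_B$ be possibly randomized intervals whose coverage of $\theta_1$ is at least $1-\alpha-o(1)$, uniformly in $\theta,\nu_1,\dots,\nu_B$. Suppose that, at $\theta_0$ and with the $\nu_b$ drawn independently from $\Pi$,

$$\sqrt B\,\mathrm{length}(\mathcal C_B)\le\Lambda+o_P(1)$$

for a constant $\Lambda$. Then $\Lambda\ge2z_\alpha\sigma_*$.

(b) For finite $\mathcal X$, every $\Pi$ with a nonzero absolutely continuous component is complete. For arbitrary $\mathcal X$ and $\Pi$, there are complete populations $\Pi_\varepsilon$ satisfying (I), within total variation distance $\varepsilon$ of $\Pi$, such that $I(\Pi_\varepsilon)\to I(\Pi)$ as $\varepsilon\to0$.

Both results are proved in appendix B. By Theorem 5(b), even at an incomplete population the bound cannot be improved throughout a neighbourhood.

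## 6 Two constructions that couple the bins

### 6.1 Construction (1): an interval that never undercovers

Take any $h\in\mathcal H$, any $M\ge W\|h\|$, and a set $\mathcal T$ of bins. With the bin contents held fixed, define

$$p_\pm(\theta)=\Pr\Big\{\pm\sum_{b\in\mathcal T}S_\theta h(Y_b)\,E_b\le M E_0\Big\}. \tag{8}$$

This is a tail probability of a gamma convolution like that of [6]. The signed bin scores take the place of the event weights, and there is one pseudo-event of maximal size.

At the true $\theta$, the variables $1\pm S_\theta h(Y_b)/M$ are independent and nonnegative, and they have mean one by (5). By the inequality following (3), both $p_\pm$ are valid $p$-values. If $M=0$, both equal one. Validity persists when $h$ is chosen from information independent of the bins in $\mathcal T$.

It remains to choose $h$ and to remove the nuisance parameters. We use a growing family of moment conditions, as in [21], and a preliminary confidence set, as in [22, 23].

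Let $A_1,A_2,\dots$ enumerate a countable algebra that generates the measurable sets of bin contents, and put

$$\varphi_j(Y)=\frac{\mathbf 1_{A_j}(Y)}{1+|Y|}.$$

For $B\ge3$ let $L=\lceil\log B\rceil$ and $s_\theta=(S_\theta\varphi_j)_{j\le L}$.

1. **Screening.** Let $\Theta_0$ be the set of $\theta\in\Theta$ with
$$\Big\|\frac1B\sum_b s_\theta(Y_b)\Big\|_\infty\le W\sqrt{\frac{2\log(2L^2/\alpha)}B}.$$

2. **Training.** Choose $\lceil B/L\rceil$ pilot bins uniformly at random. Let $\tilde\theta$ be a measurable minimizer of the maximum norm of the pilot average of $s_\theta$. Let $\hat V$ be the pilot average of $s_{\tilde\theta}s_{\tilde\theta}^\top$. Let $\hat G$ be the pilot average of the $L\times d$ matrix with rows $(D_{\tilde\theta}\varphi_j)^\top$. Put
$$\hat I=\hat G^\top(\hat V+L^{-1}\mathrm{Id})^{-1}\hat G,\qquad c=(\hat V+L^{-1}\mathrm{Id})^{-1}\hat G\,\hat I^{-1}e_1,$$
where $e_1$ is the first coordinate vector. Set $c=0$ if $\hat I$ is singular.

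3. **Testing.** Evaluate (8) on the remaining bins $\mathcal T$, with $h=\sum_jc_j\varphi_j$ and $M=W\|c\|_1$. Let $\mathcal C_B$ be the smallest closed interval containing
$$\Big\{\theta_1:\ \theta\in\Theta_0,\ \min(p_+(\theta),p_-(\theta))\ge\frac\alpha2\Big(1-\frac1L\Big)\Big\}.$$

The corresponding point estimate is

$$\hat\theta_1=\tilde\theta_1+\frac1{|\mathcal T|}\sum_{b\in\mathcal T}S_{\tilde\theta}h(Y_b).$$

We say that the bins *follow* $\Pi$ in either of two cases:

- the $\nu_b$ are independent draws from $\Pi$;
- the $\nu_b$ are fixed, their average mass is bounded, and $B^{-1}\sum_b\mathbb E_{\theta_0,\nu_b}F\to\mathbb EF$ for every bounded measurable $F(Y)$.

For finite $\mathcal X$, the last convergence holds whenever the empirical distribution of the $\nu_b$ converges weakly to $\Pi$.

**Theorem 6.**

(a) For every $B\ge3$, every $\theta\in\Theta$ and all $\nu_1,\dots,\nu_B$,
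$$\Pr\{\theta_1\in\mathcal C_B\}\ge1-\alpha .$$

(b) If the bins follow $\Pi$ and (I) holds, then as $B\to\infty$
$$\mathcal C_B\subset\Big[\hat\theta_1-\frac{z_\alpha\sigma_*+o_P(1)}{\sqrt B},\ \hat\theta_1+\frac{z_\alpha\sigma_*+o_P(1)}{\sqrt B}\Big].$$
For independent draws from $\Pi$, also $\sqrt B(\hat\theta_1-\theta_{0,1})\to N(0,\sigma_*^2)$ in distribution.

The proof is in appendix C. The construction does not use $\Pi$ and needs no special rule for empty bins. It attains the lower bound of Theorem 5, so the finite-sample guarantee has no first-order cost.

### 6.2 Construction (2): a pooled likelihood

For finite $\mathcal X$, the setting of Barlow and Beeston, one can keep the usual likelihood-ratio procedure. We give the latent counts $Z$ a free distribution $Q$ shared by all bins. A similar enlargement of a mixture model was used by Tjur [24] for the Rasch model.

Fix a cutoff $n\ge2$, and write $m=(m_x)$ for the MC counts by type. For $k+|m|\le n$ put

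$$p(k,m;\theta,Q)=\sum_{\substack{r\ge m\\|r|=k+|m|}}Q(r)\prod_x\binom{r_x}{m_x}\frac{w(x;\theta)^{r_x-m_x}}{(1+w(x;\theta))^{r_x}} . \tag{9}$$

All larger contents form one overflow cell with probability $Q(\infty)$. Here $Q$ ranges over the probability vectors on $\{r:|r|\le n\}\cup\{\infty\}$. Define

$$\ell_n(\theta)=\max_Q\sum_b\log p(Y_b;\theta,Q).$$

The maximization over $Q$ is a concave problem.

**Theorem 7.** Let $\mathcal X$ be finite, let the $\nu_b$ be independent draws from $\Pi$, and assume (I). Suppose that, with positive probability, all types have positive intensity. Then, for fixed $n$ and $B\to\infty$,

$$2[\max\ell_n-\ell_n(\theta_0)]\to\chi^2_d$$

in distribution, and the corresponding profile statistic for $\theta_1$ tends to $\chi^2_1$. The maximizer is asymptotically normal with covariance $I_n^{-1}/B$, where $I_n>0$ and

$$0\le I-I_n\le\mathbb E\big[(K/\lambda-1)^2\,\dot\lambda\dot\lambda^\top\,\mathbf 1\{|Y|>n\}\big].$$

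The proof is in appendix D. The right side tends to zero as the cutoff grows. There is no conflict with Theorem 3, because the shared $Q$ couples the bins.

### 6.3 Overview

| Approach | Event types | Coverage | Precision for many bins |
|---|---|---|---|
| Bin-wise likelihoods | arbitrary | can approach zero (Theorem 3) | standard scores are biased (Corollary 2) |
| Wang/Liu [10] | two per channel | guaranteed | that of a preset linear residual, inflated by a design factor |
| Construction (1) | arbitrary | guaranteed | attains $I$ |
| Construction (2) | finitely many | asymptotically nominal | attains $I_n$, which tends to $I$ |

*Table 1. Properties of the approaches, under the assumptions of the respective results.*

## 7 Conclusion

A better approximation of the CPD within each bin cannot remove the coverage problem observed in [1]. Under the conditions of Theorem 3, every smooth bin-wise likelihood fails for some template. Coverage at every livetime can instead be obtained from leave-one-out scores. These also attain the best many-bin precision, in the sense of Theorem 5.

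The results suggest the following use:

1. If guaranteed coverage is required, use (8). The function $h$ may be trained by maximizing (7) on pilot bins or on a separate rough simulation. A poor choice affects only the length.
2. For a few datasets with equal weights within each dataset, and many sparsely filled bins, the pooled likelihood (9) permits the usual likelihood-ratio analysis.

The optimality statements concern many bins at a fixed livetime and with a fixed number of parameters. They do not exploit smoothness between neighbouring bins. With few bins, the bound $M$ can make construction (1) conservative, and we have not studied its performance numerically. Reused, and hence correlated, MC events are outside the model.

## Appendix A. Derivation of Theorem 3

Write $\psi_\theta=\dot g(\cdot\,;\theta)$. For finitely supported $\nu$ put $\Gamma(\theta',\theta)=\mathbb E_{\theta',\nu}\psi_\theta$. All exponential moments of $|Y|$ are finite. By dominated convergence, $\Gamma$ is therefore continuous and has the continuous partial derivative

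$$\partial_{\theta'}\Gamma(\theta',\theta)=\dot\lambda(\theta',\nu)\,\mathbb E_{\theta',\nu}[\psi_\theta(K+1,X)-\psi_\theta(K,X)]. \tag{10}$$

### A.1 A biased score

Suppose $\Gamma(\theta_0,\theta_0)\ne0$ for some $\theta_0$ and $\nu$. Add to the support of $\nu$ a type with $\dot w(x;\theta_0)\neq0$. Both $\Gamma(\theta_0,\theta_0)$ and $\dot\lambda$ are nonzero entire functions of the masses on this finite set. We can thus choose $\nu$ so that both are nonzero and $|\nu|\ge N$.

The mean of $g(Y;\theta)-g(Y;\theta_0)$ is $\int_{\theta_0}^\theta\Gamma(\theta_0,t)\,dt$, which is positive for some $\theta\in U$. By the law of large numbers, $\ell(\theta)-\ell(\theta_0)\to\infty$. The coverage tends to zero.

### A.2 An unbiased score

Now suppose $\Gamma(\theta,\theta)=0$ for every $\theta\in U$ and every finitely supported $\nu$. Choose $\theta_0$ and a bin content at which $\psi=\psi_{\theta_0}$ is nonzero. Let $\mathcal F$ be a finite set containing the types in that content and the types $x,x'$ of the hypothesis.

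Let $\nu^0$ have mass $N$ and be proportional to $|\dot w(x')|\delta_x+|\dot w(x)|\delta_{x'}$. Then $\dot\lambda(\theta_0,\nu^0)=0$. Let $\nu^1$ have support $\mathcal F$ and $\dot\lambda(\theta_0,\nu^1)\ne0$. For $\nu=\nu^0+s\nu^1$ with $0<s\le1$, define

$$V_s=\mathbb E\psi^2,\qquad H_s=\partial_{\theta'}\Gamma(\theta_0,\theta_0).$$

Among the contents on $\mathcal F$ with $\psi\ne0$, let $r$ be the smallest number of MC events outside the support of $\nu^0$. A content attaining this minimum has probability at least a constant times $s^r$. Hence $V_s\ge c\,s^r$ with $c>0$.

Both terms inside the expectation in (10) vanish unless there are at least $r$ such events. By the growth condition, that expectation is $O(s^r)$. Since $\dot\lambda=O(s)$, we obtain

$$|H_s|/V_s=O(s). \tag{11}$$

Fix $s$, and write $g(Y;\theta_0+t)-g(Y;\theta_0)=t\psi(Y)+\rho_t(Y)$. Dominated convergence gives $\mathbb E\rho_t^2=o(t^2)$. Since $\Gamma$ vanishes on the diagonal,

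$$\mathbb E\rho_t=\int_0^t[\Gamma(\theta_0,\theta_0+u)-\Gamma(\theta_0+u,\theta_0+u)]\,du=-\tfrac12H_st^2+o(t^2).$$

Take $t=\pm T/\sqrt{BV_s}$ for a constant $T>0$, and let $G_B=\sum_b\psi(Y_b)/\sqrt{BV_s}$. Chebyshev's inequality for $\sum_b\rho_t(Y_b)$ yields

$$2\Big[\sup_U\ell-\ell(\theta_0)\Big]\ge2T|G_B|-T^2|H_s|/V_s-o_P(1).$$

Here $G_B$ converges in distribution to a standard normal variable $G$. Choose $T$ so that $\Pr\{|G|\le(q+1)/(2T)\}\le\varepsilon$. Then use (11) to choose $s$ with $T^2|H_s|/V_s\le1$. This proves the theorem. ∎

## Appendix B. Derivation of the information bound

### B.1 The efficient score

Work in $L^2$ of the law of $Y$ under $(\theta_0,\Pi)$. Put

$$\mathcal N=\{\psi:\mathbb E[\psi(Y)\mid Z]=0\},\qquad \eta=(K/\lambda-1)\dot\lambda .$$

The space $\mathcal N$ is closed. Since $|Y|=|Z|$, it is preserved by multiplication with $\mathbf 1\{|Y|\le n\}$. The vector $\eta$ is the score for $\theta$ when $\nu$ is known. Let $\psi_*$ be the componentwise projection of $\mathbb E[\eta\mid Y]$ onto $\mathcal N$.

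**Lemma 8.** For bounded $h$, we have $Sh\in\mathcal N$ and

$$\mathbb E[\psi_*Sh]=\mathbb E[\eta\,Sh]=\mathbb E[\dot\lambda h]=\mathbb E\,Dh. \tag{12}$$

The span of the $S\varphi_j$ is dense in $\mathcal N$. Consequently $I=\mathbb E[\psi_*\psi_*^\top]$, and the supremum in (7) may be taken over all bounded $h$.

*Proof.* We have $|Sh|\le C|Y|$ and $\mathbb E|Y|^2<\infty$, so $Sh\in\mathcal N$ by Theorem 1. The first equality in (12) is the projection property. The second follows by differentiating (5) in $\theta'$, and the third follows from (2).

For density, first let $\psi\in\mathcal N$ vanish for $|Y|>n$. Such functions are dense in $\mathcal N$ by truncation. Choose bounded $\psi_i\to\psi$ in $L^2$, also vanishing for $|Y|>n$, and put

$$\psi_i'(k,X)=\psi_i(k,X)-\mathbf 1\{k=0\}\,R\psi_i(X).$$

Then $R\psi_i'=0$, so $\psi_i'\in S\mathcal H$ by Theorem 1. On $\{K=0\}$ we have $X=Z$, and $\Pr(K=0\mid Z)=\prod_{x\in Z}(1+w(x))^{-1}$. By (6),

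$$\mathbb E(\psi_i-\psi_i')^2=\mathbb E\Big[\prod_{x\in Z}(1+w(x))\;\mathbb E[\psi_i\mid Z]^2\Big]\le(1+W)^n\,\mathbb E(\psi_i-\psi)^2\to0 .$$

Hence $S\mathcal H$ is dense in $\mathcal N$.

Now let $h\in\mathcal H$ and $\tilde h=(1+|Y|)h$. By Jensen's inequality, $\mathbb E(Sh)^2\le W^2\int\tilde h^2\,d\mu$. Here $\mu$ is the finite measure obtained from the law of $Y$ by deleting a uniformly chosen event from each nonempty content. The functions $\mathbf 1_{A_j}$ span a dense subspace of $L^2(\mu)$. Applying the inequality to $h-\sum_jc_j\varphi_j$ proves the density claim.

Finally, by (12), the expectation in (7) equals $\mathbb E(u^\top\psi_*)^2-\mathbb E(Sh-u^\top\psi_*)^2$. The remaining statements follow. ∎

**Lemma 9.** Let $f$ be bounded, and suppose $\Delta=\int f\,d\nu$ is not almost surely zero. Define $h_f(0,\{x\})=f(x)$, and $h_f=0$ on all other contents. Then $\mathbb E[\Delta h_f]>0$, and $\mathbb E[\Delta\varphi_j]\ne0$ for some $j$.

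*Proof.* Directly, $\mathbb E[\Delta h_f]=\mathbb E[\Delta^2e^{-\lambda-|\nu|}]>0$. The finite signed measure $A\mapsto\mathbb E[\Delta\mathbf 1_A(Y)/(1+|Y|)]$ is therefore nonzero. It cannot vanish on a generating algebra. ∎

### B.2 Proof of Proposition 4

For $u\ne0$, take $f=u^\top\dot w$ in Lemma 9 and insert a small positive multiple of $h_f$ in (7). This shows $I>0$.

For bounded $h$, square (4) and separate the diagonal terms from those involving two distinct events. Applying (2) once to the former and twice to the latter gives

$$\mathbb E[(Sh)^2\mid\nu]=v\,\mathbb E[h^2\mid\nu]+\mathbb E[(T_\nu h)^2\mid\nu], \tag{13}$$

where

$$T_\nu h(Y)=\lambda\,h(K+1,X)-\int w(x)\,h(K,X+x)\,\nu(dx).$$

Put $\rho=u^\top\dot\lambda/v$. By (12) and (13), the expectation in (7) equals

$$u^\top I_{\rm CR}u-\mathbb E[v(h-\rho)^2]-\mathbb E(T_\nu h)^2 .$$

Together with $v\ge\lambda$, this proves (a).

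If $\rho$ is constant, $h=\rho$ makes both subtracted terms zero. Otherwise, the event $|Y|=0$ alone contributes at least $\min_a\mathbb E[v\,e^{-\lambda-|\nu|}(a-\rho)^2]>0$ to the first of them, for every $h$. This proves (b).

For (c), replace $(\nu,w)$ by $(t\nu,w/t)$, which leaves $\lambda$ and $\dot\lambda$ unchanged. For $\delta>0$, let $F(a,b)$ be $a/\max(b,\delta)$ clipped at $\pm|u|W/w_{\min}$. This function is bounded and Lipschitz. Take

$$h_t=F\Big(\frac1t\sum_{x\in X}u^\top\dot w(x),\ \frac1t\sum_{x\in X}w(x)\Big).$$

As $t\to\infty$, we have $h_t\to h_\infty=u^\top\dot\lambda/\max(\lambda,\delta)$ in probability, and $v\to\lambda$. Since $h_t$ does not depend on $K$, the Lipschitz property gives $|T_{t\nu}h_t|\le C\lambda/t$. By (13) and dominated convergence,

$$\liminf_{t\to\infty}u^\top Iu\ge\mathbb E[2u^\top\dot\lambda\,h_\infty-\lambda h_\infty^2].$$

The right side tends to $u^\top I_{\rm P}u$ as $\delta\to0$. ∎

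### B.3 Proof of Theorem 5(a)

By (6), $\mathbb E[\psi\mid\nu]=\mathbb E[\mathbb E[\psi\mid Z]\mid\nu]$. Completeness therefore gives $\mathcal N=\{\psi:\mathbb E[\psi\mid\nu]=0\}$.

Consider the functions $\mathbb E[a(\nu)\mid Y]$ with $a$ bounded and centred. Their orthogonal complement consists of the $\psi$ for which $\mathbb E[\psi\mid\nu]$ is constant, that is, of $\mathcal N$ plus the constants. Each component of $\mathbb E[\eta\mid Y]-\psi_*$ is orthogonal to this complement. So there are bounded centred $\mathbb R^d$-valued functions $a$ for which $\mathbb E[\eta-a\mid Y]$ is arbitrarily close to $\psi_*$ in $L^2$.

For such an $a$, consider the parametric model

$$\theta=\theta_0+u,\qquad d\Pi_u=(1-u^\top a)\,d\Pi,$$

with $u$ near zero. The density of $(\nu,Y)$ is $(1-u^\top a)$ times a Poisson probability, with respect to a measure not depending on $u$. Its square root is continuously differentiable. Its Fisher information is continuous, because $|\dot\lambda|^2/\lambda\le W^2|\nu|/w_{\min}$.

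This model is thus differentiable in quadratic mean [17, Lemma 7.6]. So is the model for $Y$ alone, with score $\mathbb E[\eta-a\mid Y]$ [17, Lemma 25.34]. Its information $I_a$ is at least $I$, and can be made arbitrarily close to $I$.

Fix $\Lambda'>\Lambda$ and $\tau\in\mathbb R^d$, and take $u=\tau/\sqrt B$. By contiguity, the length of $\mathcal C_B$ is still at most $\Lambda'/\sqrt B$ with probability tending to one. The coverage bound survives averaging over the $\nu_b$. Hence the midpoint of $\mathcal C_B$ misses $\theta_1$ by more than $\Lambda'/(2\sqrt B)$ with probability at most $\alpha+o(1)$.

Apply the local asymptotic minimax theorem [17, Theorem 8.11] to the loss $\mathbf 1\{|t|>\Lambda'/2\}$. Randomization is included by attaching an independent uniform variable to each bin. The theorem bounds the worst limiting risk over finite sets of $\tau$ from below by the risk of a $N(0,(I_a^{-1})_{11})$ error. Thus

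$$\alpha\ge2\,\Phi\Big(-\frac{\Lambda'}{2\sqrt{(I_a^{-1})_{11}}}\Big).$$

Let $I_a\to I$ and $\Lambda'\to\Lambda$. ∎

### B.4 Proof of Theorem 5(b)

For finite $\mathcal X$, $\mathbb E[a(Z)\mid\nu]$ is a positive factor times a power series in $\nu$. Its coefficients are positive multiples of the values of $a$. The first claim follows from (PS).

In general, choose refining finite partitions $\mathcal A_m$ that generate the measurable sets of $\mathcal X$. Draw $\nu\sim\Pi$, and draw $m\ge1$ with probability $2^{-m}$. Multiply $\nu$ on each cell $A\in\mathcal A_m$ by an independent factor $c_A$, uniform on $[1,2]$. Call the resulting population $\Pi'$, and put $\Pi_\varepsilon=(1-\varepsilon)\Pi+\varepsilon\Pi'$. For $0<\varepsilon<1$ it inherits (I) and the moment condition.

Suppose $a(Z)$ is square-integrable and has conditional mean zero under $\Pi_\varepsilon$. For $\Pi$-almost every $\nu$ and every $m$, apply (PS) to the variables $c_A$. With $\mu=(1+w)\nu$, the vanishing of the coefficients says that

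$$\int_{A^{(1)}\times\dots\times A^{(n)}}a(\{x_1,\dots,x_n\})\,d\mu^{\otimes n}=0$$

for all $n\ge0$ and all cells $A^{(i)}\in\mathcal A_m$. Finite unions of these boxes form a generating algebra. Hence $a=0$ almost everywhere for each $\mu^{\otimes n}$. The perturbed intensities have the same null sets as $\nu$, so $a(Z)=0$ almost surely under $\Pi_\varepsilon$. Thus $\Pi_\varepsilon$ is complete.

By (7), $u^\top I(\Pi_\varepsilon)u$ is a supremum of affine functions of $\varepsilon$. It is therefore lower semicontinuous, and it is at most $(1-\varepsilon)u^\top I(\Pi)u+\varepsilon\,u^\top I(\Pi')u$. Since $I(\Pi')$ is finite, $I(\Pi_\varepsilon)\to I(\Pi)$. ∎

## Appendix C. Derivation of construction (1)

### C.1 Coverage

At the true parameter, each coordinate of $s_\theta(Y_b)$ has mean zero and lies in $[-W,W]$. By Hoeffding's inequality [25], screening excludes the true parameter with probability at most

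$$2L\exp[-\log(2L^2/\alpha)]=\alpha/L.$$

Given the pilot bins, $h$ and $M$ are fixed and both $p_\pm$ are valid. Together they exclude the true parameter with probability at most $\alpha(1-1/L)$. This proves Theorem 6(a).

### C.2 Length

Let $\bar{\mathbb E}$ denote the average of the expectations over the $B$ bins. For independent draws it equals $\mathbb E$. Write $\tilde O(r_B)$ for $O_P(r_B(\log B)^\kappa)$ with some fixed $\kappa$.

**Concentration.** The functions $S_\theta\varphi_j$, $D_\theta\varphi_j$ and $S_\theta\varphi_i\,S_\theta\varphi_j$ are uniformly bounded and uniformly Lipschitz in $\theta$. Apply Hoeffding's inequality on a $1/B$-net of $\Theta$, using its version for sampling without replacement for the choice of pilot bins. It follows that the averages of these functions over all bins, over the pilot, and over $\mathcal T$ differ from their $\bar{\mathbb E}$-means by $\tilde O(B^{-1/2})$. This holds uniformly in $i,j\le L$ and $\theta\in\Theta$.

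**Localization.** Put $m_j(\theta)=\mathbb E S_\theta\varphi_j$, so that $m_j(\theta_0)=0$. For each $\theta\ne\theta_0$, eq. (5) and Lemma 9 with $f=w(\cdot\,;\theta_0)-w(\cdot\,;\theta)$ give a $j$ with $m_j(\theta)\ne0$. Lemma 9 with $f=u^\top\dot w$ shows that the gradients $\nabla m_j(\theta_0)$ span $\mathbb R^d$. Taylor expansion near $\theta_0$, and compactness away from it, give $j_0$ and $\gamma>0$ with

$$\max_{j\le j_0}|m_j(\theta)|\ge\gamma|\theta-\theta_0|\qquad(\theta\in\Theta).$$

The functions $\bar{\mathbb E}S_\theta\varphi_j$ also vanish at $\theta_0$. Their gradients converge to $\nabla m_j$ pointwise, and hence uniformly by the common Lipschitz bound. For large $B$ they satisfy the same inequality with $\gamma/2$. Concentration now gives

$$\sup_{\theta\in\Theta_0\cup\{\tilde\theta\}}|\theta-\theta_0|=\tilde O(B^{-1/2}). \tag{14}$$

**The learned score.** Define $G$, $V$ and $I_B$ like $\hat G$, $\hat V$ and $\hat I$, with $\bar{\mathbb E}$ in place of pilot averages and $\theta_0$ in place of $\tilde\theta$. Completing a square gives, for every $L\times d$ matrix $F$,

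$$I_B\ge F^\top G+G^\top F-F^\top(V+L^{-1}\mathrm{Id})F.$$

By Lemma 8, we can choose a fixed $F$ with finitely many nonzero rows such that $F^\top s_{\theta_0}$ is arbitrarily close to $\psi_*$. By (12), the limit of the right side is then arbitrarily close to $I$. Therefore $I_B\ge I-o(1)\,\mathrm{Id}$.

By concentration and (14), $\hat G-G$ and $\hat V-V$ are $\tilde O(B^{-1/2})$. The regularized inverses have norm at most $L$, so $\hat I-I_B=\tilde O(B^{-1/2})$. With probability tending to one, $\hat I$ is invertible, and then

$$\hat G^\top c=e_1,\qquad c^\top(\hat V+L^{-1}\mathrm{Id})\,c=(\hat I^{-1})_{11}.$$

Writing $\sigma_B^2=c^\top Vc$, we conclude that

$$M=\tilde O(1),\qquad G^\top c=e_1+\tilde O(B^{-1/2}),\qquad \sigma_B^2\le\sigma_*^2+o_P(1). \tag{15}$$

The last two equalities in (12) hold for each $\nu$. With $h$ held fixed, they give $G^\top c=\bar{\mathbb E}[\eta\,Sh]$. The average mass is bounded, and so is $\bar{\mathbb E}|\eta|^2$. By the Cauchy–Schwarz inequality, $\sigma_B$ is bounded away from zero with probability tending to one.

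**Inverting the test.** Let $n=|\mathcal T|$, so that $n/B\to1$. Write $\psi_b(\theta)=S_\theta h(Y_b)$, and let $\bar\psi(\theta)$ be its average over $\mathcal T$. Taylor expansion with (14) and (15) gives, uniformly on $\Theta_0\cup\{\tilde\theta\}$,

$$\bar\psi(\theta)=\bar\psi(\theta_0)-(\theta_1-\theta_{0,1})+\tilde O(B^{-1}),\qquad \frac1n\sum_{b\in\mathcal T}\psi_b(\theta)^2=\sigma_B^2+\tilde O(B^{-1/2}).$$

In particular,

$$\hat\theta_1=\theta_{0,1}+\bar\psi(\theta_0)+\tilde O(B^{-1}),\qquad \bar\psi(\theta)=\hat\theta_1-\theta_1+\tilde O(B^{-1}). \tag{16}$$

Every coefficient of an exponential variable in (8) is at most $M$ in absolute value. The Berry–Esseen theorem, applied with the bin contents fixed, gives uniformly on $\Theta_0$

$$p_\pm(\theta)=\Phi\left(\frac{M\mp n\bar\psi(\theta)}{\sqrt{M^2+\sum_b\psi_b(\theta)^2}}\right)+\tilde O(B^{-1/2}).$$

Every accepted $\theta$ therefore satisfies $\sqrt n\,|\bar\psi(\theta)|\le z_\alpha\sigma_B+o_P(1)$. By (15) and (16), this is the inclusion in Theorem 6(b).

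Finally, consider independent draws. Then $G^\top c=\mathbb E[\psi_*Sh]$. The Cauchy–Schwarz inequality for $Sh$ and $e_1^\top I^{-1}\psi_*$ gives $\sigma_B\ge\sigma_*-o_P(1)$, so $\sigma_B\to\sigma_*$ in probability. Given the pilot, the $\psi_b(\theta_0)$ are independent and centred, have variance $\sigma_B^2$, and are bounded by $M=\tilde O(1)$. The Berry–Esseen theorem and (16) give the normal limit. ∎

## Appendix D. Derivation of construction (2)

By the thinning construction of section 3, the truncated contents are independent draws from the finite model (9). The true value $Q_0$ is the law of the truncated $Z$, and it lies in the interior of the simplex. All cell probabilities are positive at $(\theta_0,Q_0)$ and twice continuously differentiable. We verify that this multinomial model is identifiable and has nonsingular information.

**Identifiability.** If $h$ vanishes for $|Y|\ge n$, Theorem 1 shows that

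$$\mathbb E_{\theta,Q}\,S_\theta h=0\qquad\text{for all }\theta,Q. \tag{17}$$

Suppose $p(\cdot\,;\theta,Q)=p(\cdot\,;\theta_0,Q_0)$. Since $n\ge2$, we may use $h_f$ in (17), with $f=w(\cdot\,;\theta_0)-w(\cdot\,;\theta)$. Eq. (5), Lemma 9 and (I) force $\theta=\theta_0$. The cells

$$p(0,r;\theta,Q)=Q(r)\prod_x(1+w(x;\theta))^{-r_x}$$

then give $Q=Q_0$. They also show that the linear map $Q\mapsto p$ is injective, so the information block for $Q$ is nonsingular.

**Information.** The scores for $Q$ are the functions $\mathbb E[a(Z)\mid Y]$, with $a$ a centred function of the truncated $Z$. Among centred functions of the truncated content, their orthogonal complement is

$$\mathcal N_n=\{\psi\in\mathcal N:\ \psi=0\text{ for }|Y|>n\}.$$

By Theorem 1, this space consists of the functions $Sh$ appearing in (17).

Differentiating (17) in $\theta$ shows that the score for $\theta$ has inner product $\mathbb E\,Dh=\mathbb E[\psi_*Sh]$ with each such $Sh$. Its projection onto $\mathcal N_n$ is therefore $\psi_*\mathbf 1\{|Y|\le n\}$. The information for $\theta$ after profiling over $Q$ is

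$$I_n=\mathbb E[\psi_*\psi_*^\top\mathbf 1\{|Y|\le n\}].$$

It is nonsingular by Lemma 9 with $f=u^\top\dot w$, because $Sh_f\in\mathcal N_n$. Hence the full information matrix is nonsingular.

**Limit laws.** The fitted cell probabilities converge to the true ones, both without restriction and under either null hypothesis. Compactness and identifiability then make the parameter estimates consistent. The normal and chi-square limits follow from the classical theorems for a smooth model with an interior true parameter and nonsingular information [17, Theorems 5.39 and 16.7].

**The cutoff.** Multiplication by $\mathbf 1\{|Y|>n\}$ is self-adjoint and preserves $\mathcal N$, so it commutes with the projection onto $\mathcal N$. Therefore

$$u^\top(I-I_n)u=\mathbb E[(u^\top\psi_*)^2\,\mathbf 1\{|Y|>n\}]\le\mathbb E[(u^\top\eta)^2\,\mathbf 1\{|Y|>n\}].$$

This completes the proof of Theorem 7. ∎

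## References

[1] T. Glüsenkamp, *A unified perspective on modified Poisson likelihoods for limited Monte Carlo data*, arXiv:1902.08831.

[2] R. Barlow, C. Beeston, *Fitting using finite Monte Carlo samples*, Comput. Phys. Commun. 77 (1993) 219.

[3] D. Chirkin, *Likelihood description for comparing data with simulation of limited statistics*, arXiv:1304.0735.

[4] H. Dembinski, A. Abdelmotteleb, arXiv:2206.12346.

[5] G. Bohm, G. Zech, *Statistics of weighted Poisson events and its applications*, Nucl. Instrum. Meth. A 748 (2014) 1.

[6] T. Glüsenkamp, *Probabilistic treatment of the uncertainty from the finite size of weighted Monte Carlo data*, arXiv:1712.01293.

[7] C. A. Argüelles, A. Schneider, T. Yuan, *A binned likelihood for stochastic models*, arXiv:1901.04645.

[8] C. A. Argüelles, A. Schneider, T. Yuan, *A binned likelihood for stochastic models with imbalanced Monte Carlo samples*, arXiv:2612.17778.

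[9] C. A. Alexe, J. Bendavid, L. Bianchini, D. Bruschini, *Under-coverage in high-statistics counting experiments with finite MC samples*, arXiv:2401.10542.

[10] X. Wang, C. Liu, *Exact finite-sample inference in a discrete Neyman–Scott problem via a latent sufficient statistic*, arXiv:2612.08293.

[11] N. Gaffke, *Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable*, Math. Methods Statist. 14 (2005) 451.

[12] N. Vlassis, P. S. Thomas, preprint (2026). The result is restated as Theorem 2.1 of [13].

[13] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith, *A triply efficient finite-sample confidence interval for bounded means*, arXiv:2607.18661.

[14] J. Neyman, E. L. Scott, Econometrica 16 (1948) 1.

[15] J. Kiefer, J. Wolfowitz, Ann. Math. Statist. 27 (1956) 887.

[16] B. G. Lindsay, *Efficiency of the conditional score in a mixture setting*, Ann. Statist. 11 (1983) 486.

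[17] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press (1998).

[18] S. Bonhomme, *Functional differencing*, Econometrica 80 (2012) 1337.

[19] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017).

[20] J. D. Angrist, G. W. Imbens, A. B. Krueger, *Jackknife instrumental variables estimation*, J. Appl. Econometrics 14 (1999) 57.

[21] G. Chamberlain, J. Econometrics 34 (1987) 305.

[22] R. L. Berger, D. D. Boos, J. Amer. Statist. Assoc. 89 (1994) 1012.

[23] S. Chaudhuri, E. Zivot, J. Econometrics 164 (2011) 239.

[24] T. Tjur, Scand. J. Statist. 9 (1982) 23.

[25] W. Hoeffding, J. Amer. Statist. Assoc. 58 (1963) 13.
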